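# The Exact Worst-Case Number of Measurement Rounds for Deterministic Max-Min SINR Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many rounds of interference measurements are needed, in the worst case, to maximize the minimum weighted signal-to-interference-plus-noise ratio (SINR) under linear power constraints. We assume that measurements are exact and that interference plus noise never exceeds a known multiple $\kappa$ of the noise. For fixed antenna weights, we give a distributed algorithm that shares two scalars per round, never lowers the minimum weighted SINR, and reaches a fraction $1-\varepsilon$ of the optimum within**

$$n^\star(\kappa,\varepsilon)=\left\lceil\frac{\ln(\kappa\varepsilon)}{\ln(1-1/\kappa)-\ln(1-\varepsilon)}\right\rceil-1$$

**rounds, for any number of links. We then prove that no deterministic scheme using forward measurements, even a centralized one, can give this guarantee for networks of all sizes in fewer rounds. With fixed transmit weights and minimum mean square error (MMSE) receivers, a second algorithm needs at most $2n^\star$ rounds. At fixed $\varepsilon<1/3$, the number $n^\star$ is logarithmic in $\kappa$, whereas the usual fixed-point iteration can need $\Omega(\kappa)$ rounds on two links.**

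## I. Introduction

When the links of a multihop network share a frequency band, the weakest link limits the end-to-end rate. The nodes can balance their SINRs without learning the cross gains, by transmitting, measuring the interference and adjusting their powers. Each measurement takes air time, so the number of rounds is the main cost of this procedure.

Ramamonjison, Tran, Sakaguchi and Araki [1] extended the SINR metric of [2] to linear power constraints. Their Theorem 2 states that the minimum weighted SINR never decreases under their algorithm, and that the powers are optimal once it stops increasing. It gives no rate. The closely related normalized fixed-point iteration converges geometrically, also with MMSE receivers [3]–[7]. Its rate deteriorates, however, as interference comes to dominate noise.

General fixed-point methods can remove this slowdown. Damping gives dimension-free rates for nonlinear eigenproblems [8], and anchoring gives residuals of order $1/n$ [9]–[11]. Applied to the logarithms of the powers, anchoring needs $O(\varepsilon^{-1}\ln\kappa)$ rounds, so we do not claim this order as new. The optimality results of [9]–[11] concern a norm of the fixed-point residual, and they apply to anchored iterations or to methods obeying a span condition. Lower bounds without such a condition are known for Hilbert-space fixed points [12], general linear systems [13], and packing and covering programs [14]. These results do not determine the SINR that can be guaranteed on a network with nonnegative gains.

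This work determines that SINR exactly for deterministic schemes, in the model of Section II. The best possible guarantee after $n$ rounds is $1/\rho_n$ times the optimum, where $\rho_n$ is the positive root of

$$\frac{\rho}{\kappa}\sum_{i=0}^{n}\Big(\rho\big(1-\tfrac1\kappa\big)\Big)^i=1. \tag{1}$$

A distributed algorithm attains this value while keeping the feasibility, monotonicity and limiting optimality of [1]. To our knowledge, both the exact guarantee and the matching lower bound are new.

We borrow three ideas. Coordination through the minimum of a local metric comes from [1], [2]. Taking a componentwise minimum along an orbit is a known device of nonlinear Perron–Frobenius theory [15]. The lower bound uses a resisting oracle in the sense of [16]. The new steps are an identity that accounts exactly for the noise (Lemma 3), and an adversary that keeps the channel linear and nonnegative by means of Carathéodory's theorem.

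Section II states the model. Section III treats power allocation and proves the lower bound. Section IV adds receive weight optimization, and Section V evaluates the bounds.

## II. Network Model and Problem Formulation

We use the model of [1], with $L$ single-stream links. Link $l$ has power $p_l\ge0$, priority $\Gamma_l>0$, and unit-norm transmit and receive weights $\mathbf t_l$ and $\mathbf r_l$. The effective gains are $G_{l,k}=|\mathbf r_l^\dagger\mathbf H_{l,k}\mathbf t_k|^2$, with $G_{l,l}>0$, and the noise power is $\sigma^2>0$. Thus

$$\frac{\mathrm{SINR}_l}{\Gamma_l}=\frac{p_l}{J_l(\mathbf p)},\qquad \mathbf J(\mathbf p)=\mathbf u+\mathbf F\mathbf p,$$

where $u_l=\Gamma_l\sigma^2/G_{l,l}$, $F_{l,l}=0$, and $F_{l,k}=\Gamma_lG_{l,k}/G_{l,l}$ for $k\ne l$. Inequalities and minima of vectors are componentwise.

Each transmit node $t$ has a constraint $\mathbf w_t^{\mathsf T}\mathbf p\le P_t$, with $P_t>0$ and nonzero $\mathbf w_t\ge\mathbf 0$. Every link has positive weight in some constraint. Writing $\|\mathbf p\|=\max_t\mathbf w_t^{\mathsf T}\mathbf p/P_t$, the problem is

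$$(\mathcal P)\qquad \gamma^\star=\max_{\mathbf p\ge\mathbf 0,\ \|\mathbf p\|\le1}\gamma_{\min}(\mathbf p),\qquad \gamma_{\min}(\mathbf p)=\min_l\frac{p_l}{J_l(\mathbf p)}.$$

The maximum exists by compactness and is positive. For $\kappa>1$, let $\mathcal N(\kappa)$ be the class of networks, of any size, such that

$$\mathbf J(\mathbf p)\le\kappa\mathbf u\quad\text{for all feasible }\mathbf p. \tag{2}$$

In words, the interference-to-noise ratio never exceeds $\kappa-1$. Every network belongs to such a class.

A *scheme* knows $\mathbf u$, $\kappa$ and the constraints, but not $\mathbf F$. In each *round*, it selects $B$ nonnegative power vectors $\mathbf q$ using its earlier observations, and it observes $\mathbf J(\mathbf q)$ exactly for each of them. Here $B\ge1$ is a fixed integer. After $n$ rounds, it outputs a feasible power vector. These are forward measurements: the reverse network is not probed.

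To work with (1), define

$$\phi(\tau)=\tau+\frac{1-\tau}{\kappa},\qquad S_{-1}(\rho)=0,\qquad S_m(\rho)=\rho\,\phi\big(S_{m-1}(\rho)\big). \tag{3}$$

Then $S_n(\rho)$ is the left side of (1), so $S_n(\rho_n)=1$. For $\rho>0$ it is strictly increasing in both $n$ and $\rho$. Since $S_n(1)<1$ and $\phi(\tau)\ge\tau$ on $[0,1]$, we have

$$1<\rho_{n+1}<\rho_n\le\kappa^{1/(n+1)}. \tag{4}$$

## III. Power Allocation Problem

In this section, all antenna weights are fixed.

### A. Metric-based power allocation with memory

Let $\mathbf b^{(i)}=\mathbf F^i\mathbf u$. For a trial SINR level $\gamma>0$, define

$$\mathbf s^{(n)}(\gamma)=\sum_{i=0}^{n}\gamma^{i+1}\mathbf b^{(i)},\qquad \mathbf z^{(k)}(\gamma)=\sum_{i=0}^{k-1}\gamma^{i+1}\mathbf b^{(i)}+\kappa\gamma^{k+1}\mathbf b^{(k)},$$

$$\mathbf y^{(n)}(\gamma)=\min_{0\le k\le n}\mathbf z^{(k)}(\gamma).$$

Both $\mathbf s^{(n)}$ and $\mathbf z^{(k)}$ are orbits of the update $\mathbf p\mapsto\gamma\mathbf J(\mathbf p)$. The first starts at $\gamma\mathbf u$ and the second at $\kappa\gamma\mathbf u$. A link that stores $b_l^{(0)},\dots,b_l^{(n)}$ can evaluate its entries for every $\gamma$ without further measurements.

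Each entry of $\mathbf y^{(n)}(\gamma)$ is continuous and increases strictly from $0$ to $\infty$ with $\gamma$. We define the metric $M_t^{(n)}$ of node $t$ as the unique solution $\gamma$ of

$$\mathbf w_t^{\mathsf T}\mathbf y^{(n)}(\gamma)=P_t,$$

and we set $M^{(n)}=\min_tM_t^{(n)}$. A node needs only the stored values of the links in its own constraint.

---

**Algorithm 1: SINR balancing by orbit minima**

Initialize $\mathbf b^{(0)}=\mathbf u$, $M^{(0)}=1/(\kappa\|\mathbf u\|)$ and $\mathbf p^{(0)}=\mathbf u/\|\mathbf u\|$. In round $n=1,2,\dots$:

1) Send pilots with powers $\mathbf q=\mathbf s^{(n-1)}(M^{(n-1)})$. Each link recovers $b_l^{(n)}$ from its measurement
$$J_l(\mathbf q)=\sum_{i=0}^n\big(M^{(n-1)}\big)^ib_l^{(i)}.$$
It also measures its SINR under the data powers $\mathbf p^{(n-1)}$.

2) Each node computes $M_t^{(n)}$.

3) Share the two minima $M^{(n)}$ and $\gamma_{\min}(\mathbf p^{(n-1)})$.

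4) If $M^{(n)}\ge\gamma_{\min}(\mathbf p^{(n-1)})$, set $\mathbf p^{(n)}=\mathbf y^{(n)}(M^{(n)})$. Otherwise keep $\mathbf p^{(n)}=\mathbf p^{(n-1)}$.

---

The metric is the highest trial level that a node can afford. As we show next, a level that every node can afford is achieved by every link.

### B. Convergence analysis and optimality

**Lemma 1.** *If $\mathbf p\ge\mathbf 0$ and $\gamma_{\min}(\mathbf p)\ge\gamma$, then $\mathbf p\ge\mathbf s^{(n)}(\gamma)$ for all $n$. The limit $\mathbf p^\star=\lim_n\mathbf s^{(n)}(\gamma^\star)$ exists and is optimal. It satisfies $\mathbf p^\star=\gamma^\star\mathbf J(\mathbf p^\star)$ and $\|\mathbf p^\star\|=1$.*

*Proof:* We have $\mathbf p\ge\gamma\mathbf J(\mathbf p)\ge\gamma\mathbf u$, and the first claim follows by induction because $\mathbf J$ is monotone. Hence any optimal vector bounds the nondecreasing sequence $\mathbf s^{(n)}(\gamma^\star)$. Its limit is therefore feasible and is a fixed point of $\gamma^\star\mathbf J$. If its norm were below one, scaling it up would increase every SINR. ∎

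**Lemma 2.** *Let $\mathbf y=\mathbf y^{(n)}(\gamma)$. If $\mathbf J(\mathbf y)\le\kappa\mathbf u$, then $\gamma_{\min}(\mathbf y)\ge\gamma$.*

*Proof:* The hypothesis gives $\gamma\mathbf J(\mathbf y)\le\mathbf z^{(0)}(\gamma)$. For $0\le k<n$, the inequality $\mathbf y\le\mathbf z^{(k)}(\gamma)$ gives $\gamma\mathbf J(\mathbf y)\le\mathbf z^{(k+1)}(\gamma)$. Taking the minimum yields $\gamma\mathbf J(\mathbf y)\le\mathbf y$. ∎

The next lemma is the source of the exact rate. It does not use (2).

**Lemma 3.** *For all $n\ge0$ and $\gamma>0$, the vector $\mathbf s^{(n)}(\rho_n\gamma)$ is a convex combination of $\mathbf z^{(0)}(\gamma),\dots,\mathbf z^{(n)}(\gamma)$. Consequently,*

$$\mathbf y^{(n)}(\gamma)\le\mathbf s^{(n)}(\rho_n\gamma).$$

*Proof:* Write $\rho=\rho_n$ and $S_m=S_m(\rho)$, so that $S_m\le1$ for $m\le n$. Put $A_k=\rho^kS_{n-k}$ for $0\le k\le n+1$. Then $A_0=1$ and $A_{n+1}=0$. By (3),

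$$\alpha_k:=A_k-A_{k+1}=\frac{\rho^{k+1}}{\kappa}\,(1-S_{n-k-1})\ge0,\qquad 0\le k\le n.$$

These weights sum to one. In $\sum_k\alpha_k\mathbf z^{(k)}(\gamma)$, the coefficient of $\gamma^{i+1}\mathbf b^{(i)}$ is

$$\kappa\alpha_i+\sum_{k>i}\alpha_k=\rho^{i+1}(1-S_{n-i-1})+A_{i+1}=\rho^{i+1}.$$

The sum is therefore $\mathbf s^{(n)}(\rho\gamma)$. A componentwise minimum lies below every convex combination. ∎

**Theorem 1.** *On every network in $\mathcal N(\kappa)$, the pilots of Algorithm 1 are feasible, and for all $n\ge0$:*

1) *$\|\mathbf p^{(n)}\|=1$;*
2) *$\gamma_{\min}(\mathbf p^{(n+1)})\ge\gamma_{\min}(\mathbf p^{(n)})$;*
3) *$\gamma_{\min}(\mathbf p^{(n)})\ge M^{(n)}\ge\gamma^\star/\rho_n$.*

*Furthermore, either some iterate is optimal or $\mathbf p^{(n)}\to\mathbf p^\star$.*

*Proof:* Let $\mathbf y_n=\mathbf y^{(n)}(M^{(n)})$, and note that $\mathbf p^{(0)}=\mathbf y_0$. The definition of the metric gives $\|\mathbf y_n\|=1$, which proves 1). By (2) and Lemma 2,

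$$M^{(n)}\le\gamma_{\min}(\mathbf y_n)\le\gamma^\star.$$

Step 4 now gives 2) and the first inequality in 3). Lemma 1 gives $\mathbf s^{(n)}(M^{(n)})\le\mathbf y_n$, so the pilots are feasible.

Lemmas 3 and 1 show that

$$\mathbf y^{(n)}(\gamma^\star/\rho_n)\le\mathbf s^{(n)}(\gamma^\star)\le\mathbf p^\star.$$

Every node can thus afford the level $\gamma^\star/\rho_n$. This completes 3), and (4) gives $M^{(n)}\to\gamma^\star$.

If no iterate is optimal, Step 4 replaces the data powers infinitely often. It remains to show that $\mathbf y_n\to\mathbf p^\star$. For each fixed $m$,

$$\mathbf s^{(m)}(M^{(n)})\le\mathbf y_n\le\mathbf z^{(n)}(\gamma^\star)\le\mathbf p^\star+\kappa(\gamma^\star)^{n+1}\mathbf b^{(n)}.$$

The last term tends to zero because the series defining $\mathbf p^\star$ converges. Letting $n\to\infty$ and then $m\to\infty$ finishes the proof. ∎

*Remark 1.* Algorithm 1 uses $B=2$ only to enforce monotonicity. If Step 4 always selects $\mathbf y_n$, then one measurement and one shared scalar per round suffice. Statements 1) and 3) still hold, and $\mathbf p^{(n)}\to\mathbf p^\star$.

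*Remark 2.* If $\kappa$ is unknown, the ratio $\rho_n$ can be guaranteed one round later. In round $n+1$, use the pilot $\mathbf s=\mathbf s^{(n)}(U)$, where $U$ solves $\|\mathbf s^{(n)}(U)\|=1$. This pilot also reveals $\mathbf b^{(n+1)}$, and $U\ge\gamma^\star$ by Lemma 1. Share $\hat\kappa=\max_lJ_l(\mathbf s)/u_l\le\kappa$. If $\hat\kappa=1$, then $\mathbf F=\mathbf 0$ and $\mathbf s$ is optimal.

Otherwise, form $\mathbf y^{(n)}$ and the root $\hat\rho_n$ with $\hat\kappa$ in place of $\kappa$, and output $\mathbf y=\mathbf y^{(n)}(U/\hat\rho_n)$. Lemma 3 gives $\mathbf y\le\mathbf s$, so $\mathbf y$ is feasible and $\mathbf J(\mathbf y)\le\hat\kappa\mathbf u$. Lemma 2 then gives $\gamma_{\min}(\mathbf y)\ge\gamma^\star/\hat\rho_n$. Finally, $\hat\rho_n\le\rho_n$ by induction in (3), because $\phi(\tau)$ is nonincreasing in $\kappa$ for $\tau\le1$.

### C. A matching lower bound

The scheme in the next theorem may be centralized, may have unlimited computing power, and may probe infeasible vectors.

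**Theorem 2.** *Fix $\kappa>1$ and integers $n\ge0$, $B\ge1$, $D\ge1$ and $N>V$, where $V=n+Bn(n+1)/2$. For every deterministic $n$-round scheme, there is a network in $\mathcal N(\kappa)$ on which its output $\mathbf p$ satisfies*

$$\gamma^\star\ \ge\ \Big(1-\frac VN\Big)\max\Big\{\rho_{n+1},\ \frac{\rho_n}{1+(\rho_n-1)/D}\Big\}\ \gamma_{\min}(\mathbf p). \tag{5}$$

*This network has $2N$ transmit nodes, each with $D$ links and a sum power constraint.*

*Proof:* Split the nodes into two sides $X_0$ and $X_1$ of size $N$. Let $\mathbf u=\mathbf 1$ and $g=\kappa-1$. Write $\bar q_t$ for the average of $\mathbf q$ over the links of node $t$. The constraints are $\bar p_t\le1$.

For a vector $\mu$ indexed by nodes, put $\mu(\mathbf q)=\sum_t\mu_t\bar q_t$. We say that link $l$ *listens to* $\mu$ if

$$J_l(\mathbf q)=1+g\,\mu(\mathbf q)\quad\text{for all }\mathbf q.$$

Every link will listen either to zero or to a probability vector on the opposite side. Hence $\mathbf F$ is nonnegative, has zero diagonal, and satisfies (2). Let $\nu_e$ be the uniform distribution on $X_e$, and set $\mu_{0,0}=\mu_{0,1}=0$.

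*Answering the measurements.* Initially no node has a label. Once the scheme has chosen its vectors in round $j$, it has chosen $jB$ vectors in total. For $e\in\{0,1\}$, the point $(\nu_e(\mathbf q))_{\mathbf q}\in\mathbb R^{jB}$ lies in the convex hull of the points $(\bar q_t)_{\mathbf q}$, $t\in X_e$. By Carathéodory's theorem, there is a probability vector $\mu_{j,e}$ on $X_e$, supported on at most $jB+1$ nodes, such that

$$\mu_{j,e}(\mathbf q)=\nu_e(\mathbf q)\quad\text{for every }\mathbf q\text{ chosen in rounds }1,\dots,j. \tag{6}$$

Give label $j$ to each unlabeled node in the support of $\mu_{j,e}$, and to its links. Let these links listen to $\mu_{j-1,1-e}$.

Now answer round $j$. A labeled link reports its true value. An unlabeled link on side $e$ reports $1+g\nu_{1-e}(\mathbf q)$. By (6) for round $j-1$, the rows just assigned agree with all earlier reports of their links.

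*Completing the network.* After $n$ rounds, at most $\sum_{j=1}^n(jB+1)=V$ nodes on each side have labels. Given the output $\mathbf p$, choose $e$ such that

$$\nu_e(\mathbf p)\le\nu_{1-e}(\mathbf p)=:\theta\le1.$$

Side $e$ has total power at most $ND\theta$ and at least $(N-V)D$ unlabeled links. One of these links, say $l^\ast$, therefore has power at most $\theta N/(N-V)$. Let $l^\ast$ listen to $\nu_{1-e}$. Give every other unlabeled link the label $n+1$, and let it listen to $\mu_{n,1-e'}$, where $e'$ is its side.

By (6), these choices also agree with every report. The deterministic scheme thus outputs $\mathbf p$ on the completed network. Considering link $l^\ast$, we obtain

$$\gamma_{\min}(\mathbf p)\le\frac{N}{N-V}\cdot\frac{\theta}{1+g\theta}\le\frac{N}{(N-V)\kappa}. \tag{7}$$

*Bounding the optimum.* For $\rho>0$, put $a_j=S_{j-1}(\rho)$. This sequence increases from $a_0=0$ and satisfies

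$$a_j=\frac\rho\kappa\,(1+ga_{j-1}).$$

Assign power $a_j$ to each link with label $j$, and power $a_{n+2}$ to $l^\ast$. A link with label $j$ receives interference only from nodes with labels at most $j-1$. Link $l^\ast$ receives it only from the opposite side, where all powers are at most $a_{n+1}$. Every SINR is therefore at least $\rho/\kappa$.

For $\rho=\rho_{n+1}$, we have $a_{n+2}=1$, so this allocation is feasible. For $\rho=\rho_n$, we have $a_{n+1}=1$ and $a_{n+2}=\rho_n$, so its norm is at most $c=1+(\rho_n-1)/D$. Dividing it by $c$ makes it feasible and reduces each SINR by a factor of at most $c$. Hence

$$\kappa\gamma^\star\ge\max\{\rho_{n+1},\rho_n/c\}.$$

Together with (7), this proves (5). ∎

These networks can be realized in the MIMO model with $\sigma^2=\Gamma_l=1$, $G_{l,l}=1$ and $G_{l,k}=F_{l,k}$ for $k\ne l$. Give each link its own receiver and each node $D$ antennas. Use the standard basis vectors as the transmit weights of a node, and $\mathbf e_1$ as every receive weight. Let the channel from node $t$ to receiver $l$ have first row $(\sqrt{G_{l,k}})_{k\text{ at }t}$, with all other rows zero.

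**Corollary 1.** *Fix $\kappa>1$, $B\ge1$ and $0<\varepsilon<1$. The least number of rounds in which a deterministic scheme can guarantee $\gamma_{\min}\ge(1-\varepsilon)\gamma^\star$ on all of $\mathcal N(\kappa)$ is*

$$n^\star(\kappa,\varepsilon)=\left\lceil\frac{\ln(\kappa\varepsilon)}{\ln(1-1/\kappa)-\ln(1-\varepsilon)}\right\rceil-1. \tag{8}$$

*When $\kappa\varepsilon=1$, the fraction is read as its limit $\kappa-1$. If only per-link power constraints are allowed, at least $n^\star-1$ rounds are still needed.*

*Proof:* Put $\rho=1/(1-\varepsilon)$. By Theorem 1 and Remark 1, $n$ rounds suffice if $\rho_n\le\rho$. If $\rho_n>\rho$, Theorem 2 with large $N$ and $D$ shows that they do not. So $n$ rounds suffice exactly when $S_n(\rho)\ge1$.

Let $x=(1-1/\kappa)/(1-\varepsilon)$. For $\kappa\varepsilon\ne1$, summing (1) gives

$$S_n(\rho)=\frac{x^{n+1}-1}{\kappa\varepsilon-1}.$$

Since $x-1$ and $\kappa\varepsilon-1$ have the same sign, the condition becomes $n+1\ge\ln(\kappa\varepsilon)/\ln x$. For $\kappa\varepsilon=1$, we have $S_n(\rho)=(n+1)/(\kappa-1)$. The last claim follows from (5) with $D=1$ and large $N$. ∎

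*Remark 3.* The lower bound concerns guarantees that are uniform in $L$, since $L$ measurements reveal all of $\mathbf F$. The hard networks nevertheless have polynomial size. With per-link constraints, $O(Bn^2/\delta)$ links force the ratio $(1-\delta)\rho_{n+1}$ for $n\ge1$.

## IV. Joint Power Allocation and Receive Weight Optimization

We now fix only the transmit weights. Each receiver uses the MMSE filter for the powers currently transmitted. Let $\mathbf h_{l,k}=\mathbf H_{l,k}\mathbf t_k$, with $\mathbf h_{l,l}\ne\mathbf 0$, and let $\boldsymbol\Omega_l(\mathbf p)=\sigma^2\mathbf I+\sum_{k\ne l}p_k\mathbf h_{l,k}\mathbf h_{l,k}^\dagger$. The interference function becomes

$$J_l(\mathbf p)=\min_{\mathbf r:\ \mathbf r^\dagger\mathbf h_{l,l}\ne0}\frac{\Gamma_l\,\mathbf r^\dagger\boldsymbol\Omega_l(\mathbf p)\mathbf r}{|\mathbf r^\dagger\mathbf h_{l,l}|^2}=\frac{\Gamma_l}{\mathbf h_{l,l}^\dagger\boldsymbol\Omega_l(\mathbf p)^{-1}\mathbf h_{l,l}}.$$

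It is continuous, and it is monotone and concave as a minimum of nondecreasing affine functions. We define $\gamma_{\min}$ and $\gamma^\star$ using this map, set $\mathbf u=\mathbf J(\mathbf 0)>\mathbf 0$, and again assume (2). Let $\mathbf p^\star$ be any optimal vector, so that $\mathbf p^\star\ge\gamma^\star\mathbf J(\mathbf p^\star)$.

Theorem 2 applies here too. In its MIMO realization, $\mathbf e_1$ is always an MMSE filter, and observing $\boldsymbol\Omega_l$ is equivalent to observing $J_l$.

### A. Distributed algorithm with one pilot per round

Since $\mathbf J$ is nonlinear, one sequence of measurements no longer determines the orbits for all trial levels. We instead send the normalized iteration of [3], [4] as pilots, and combine its iterates with suitable weights.

---

**Algorithm 2: Power allocation with MMSE receivers**

Initialize $\mathbf v^{(0)}=\mathbf u$ and $\tau_{-1}\equiv0$. For $n=0,1,\dots$:

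1) Share $\lambda_n=\|\mathbf v^{(n)}\|$, and set $\mathbf q^{(n)}=\mathbf v^{(n)}/\lambda_n$.

2) Each node forms $\tau_n(\gamma)=\phi(\tau_{n-1}(\gamma))/(\gamma\lambda_n)$, and finds the solution $\gamma=M^{(n)}$ of $\max_{0\le k\le n}\tau_k(\gamma)=1$.

3) Set the data powers to $\mathbf p^{(n)}=\min_{0\le k\le n}\mathbf q^{(k)}/\tau_k(M^{(n)})$.

4) In round $n+1$, send the pilot $\mathbf q^{(n)}$ and measure $\mathbf v^{(n+1)}=\mathbf J(\mathbf q^{(n)})$.

---

Each $\tau_k$ is a polynomial in $1/\gamma$ with positive coefficients and no constant term, so Step 2 has a unique solution. The vector $\mathbf p^{(n)}$ uses $n$ measurements.

**Lemma 4.** *If $\mathbf p\ge\mathbf 0$, $0\le\tau\le1$ and $\mathbf q\ge\tau\mathbf p$, then*

$$\mathbf J(\mathbf q)\ge\phi(\tau)\min\{\kappa\mathbf u,\mathbf J(\mathbf p)\}.$$

*In particular, $\mathbf J(\mathbf q)\ge\phi(\tau)\mathbf J(\mathbf p)$ when $\mathbf p$ is feasible.*

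*Proof:* Monotonicity and concavity give $\mathbf J(\mathbf q)\ge\tau\mathbf J(\mathbf p)+(1-\tau)\mathbf u$. Both $\mathbf J(\mathbf p)$ and $\kappa\mathbf u$ dominate the stated minimum. ∎

**Theorem 3.** *With MMSE receivers, fixed transmit weights and assumption (2), Algorithm 2 produces feasible powers with $\gamma_{\min}(\mathbf p^{(n)})\ge M^{(n)}$ and*

$$\frac{\gamma^\star}{M^{(n)}}\le\min\big\{\kappa^{1/(n+1)},\ \rho_n^2,\ \rho_{\lfloor n/2\rfloor}\big\}. \tag{9}$$

*Proof:* Write $M=M^{(n)}$, $\mathbf p=\mathbf p^{(n)}$ and $\tau_k=\tau_k(M)\le1$. Some $\tau_k$ equals one, so $\mathbf p\le\mathbf q^{(k)}$ for that $k$, and $\mathbf p$ is feasible. By (2),

$$M\mathbf J(\mathbf p)\le\kappa M\mathbf u=\mathbf q^{(0)}/\tau_0.$$

For $k<n$, we apply Lemma 4 to $\mathbf q^{(k)}\ge\tau_k\mathbf p$ and obtain

$$M\mathbf J(\mathbf p)\le M\mathbf v^{(k+1)}/\phi(\tau_k)=\mathbf q^{(k+1)}/\tau_{k+1}.$$

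Taking the minimum gives $M\mathbf J(\mathbf p)\le\mathbf p$, that is, $\gamma_{\min}(\mathbf p)\ge M$.

Next, define $\eta_0=\gamma^\star\lambda_0$ and $\eta_{k+1}=\gamma^\star\lambda_{k+1}\phi(\eta_k)$. We claim that $\mathbf p^\star\ge\eta_k\mathbf q^{(k)}$, which implies $\eta_k\le1$ on taking norms. For $k=0$, the claim is $\mathbf p^\star\ge\gamma^\star\mathbf u$. If it holds for $k$, then Lemma 4 gives

$$\mathbf p^\star\ge\gamma^\star\mathbf J(\mathbf p^\star)\ge\gamma^\star\phi(\eta_k)\mathbf v^{(k+1)}=\eta_{k+1}\mathbf q^{(k+1)}.$$

Put $\rho=\gamma^\star/M$ and $\omega_k=\sqrt{\tau_k\eta_k}\le1$ for $k\le n$. The factors $\lambda_k$ cancel in this product. The Cauchy–Schwarz inequality gives $\phi(\tau)\phi(\eta)\ge\phi(\sqrt{\tau\eta})^2$, and hence

$$\omega_0=\sqrt{\rho/\kappa},\qquad \omega_{k+1}\ge\sqrt\rho\,\phi(\omega_k).$$

The three bounds in (9) follow from this recursion:

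- Since $\phi(\omega_k)\ge\omega_k$, we have $1\ge\omega_n^2\ge\rho^{n+1}/\kappa$.
- Since $\omega_0\ge S_0(\sqrt\rho)$, induction gives $1\ge\omega_n\ge S_n(\sqrt\rho)$. Thus $\rho\le\rho_n^2$.
- We have $\omega_0\ge\omega_0^2=S_0(\rho)$ and $\omega_{k+2}\ge\sqrt\rho\,\omega_{k+1}\ge\rho\,\phi(\omega_k)$. Therefore $1\ge\omega_{2m}\ge S_m(\rho)$ for $m=\lfloor n/2\rfloor$, and $\rho\le\rho_m$. ∎

The third bound shows that $2n^\star$ rounds always suffice. The first shows that $(1+o(1))n^\star$ rounds suffice as $\kappa\to\infty$ with $\varepsilon$ fixed. The second shows the same as $\varepsilon\to0$ with $\kappa$ fixed, since it gives at most $n^\star(\kappa,\varepsilon/2)$ rounds.

### B. Comparative scheme: parallel pilots

With several pilots per round, the ratio $\rho_n$ can be approached arbitrarily closely. We use a capped update of the type studied in [17]. For a level $\gamma$, let

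$$\mathbf x^{(0)}=\kappa\gamma\mathbf u,\qquad \mathbf x^{(k+1)}=\gamma\min\{\kappa\mathbf u,\mathbf J(\mathbf x^{(k)})\}.$$

An infeasible pilot can be scaled down by a known factor. The receiver still recovers $J_l$ from its covariance matrix, because $\boldsymbol\Omega_l-\sigma^2\mathbf I$ is linear in the powers.

**Proposition 1.** *Under the assumptions of Theorem 3, run this update for the $B$ levels $\gamma_j=\kappa^{j/B-1}/\|\mathbf u\|$, $0\le j<B$. After $n$ rounds, output the feasible $\mathbf x^{(n)}$ of highest level. Its minimum weighted SINR is at least $\gamma^\star/(\kappa^{1/B}\rho_n)$.*

*Proof:* Each sequence is nonincreasing, since $\mathbf x^{(1)}\le\mathbf x^{(0)}$ and the update is monotone. If $\mathbf x^{(n)}$ is feasible, then (2) gives $\gamma\mathbf J(\mathbf x^{(n)})=\mathbf x^{(n+1)}\le\mathbf x^{(n)}$. It therefore achieves its level.

Suppose that $\gamma\le\gamma^\star/\rho_n$. Then $\mathbf p^\star\ge\gamma^\star\mathbf u\ge S_0(\rho_n)\mathbf x^{(0)}$. Lemma 4 and (3) give, by induction, $\mathbf p^\star\ge S_k(\rho_n)\mathbf x^{(k)}$ for $k\le n$. Hence $\mathbf x^{(n)}\le\mathbf p^\star$ is feasible.

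The level $\gamma_0$ is always feasible, which settles the case $\gamma^\star/\rho_n<\gamma_0$. Otherwise, since $\gamma^\star\le1/\|\mathbf u\|$, some level lies between $\gamma^\star/(\kappa^{1/B}\rho_n)$ and $\gamma^\star/\rho_n$. ∎

## V. Numerical Results

All numbers in this section are evaluations of proved formulas. We first bound the number of rounds needed by the earlier algorithms.

**Proposition 2.** *For each $\kappa\ge3$, there is a two-link network in $\mathcal N(\kappa)$ with the following property. The algorithm of [1] and the normalized iteration, both started at full power, need at least*

$$\frac{\kappa-1}{2}\ln\frac1{3\varepsilon}-1$$

*rounds to reach $(1-\varepsilon)\gamma^\star$, for every $0<\varepsilon<1/3$.*

*Proof:* Take $g=\kappa-1$, $\mathbf u=(1,1)$, $F_{1,2}=g$, $F_{2,1}=(g-2)/4$, and the constraints $p_1,p_2\le1$. The vector $(1,1/2)$ shows that $\gamma^\star\ge2/(g+2)$.

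Both algorithms reduce to $\mathbf p\mapsto\mathbf J(\mathbf p)/\max_lJ_l(\mathbf p)$. Their iterates are $(1,x_n)$, where $x_0=1$ and

$$x_{n+1}=\frac{g+2}{4(1+gx_n)}\in[1/4,1].$$

With $c=(g+2)/(2g)$, direct substitution gives

$$\frac{x_n-1/2}{x_n+c}=\frac{g}{3g+2}\Big(-\frac{g}{g+2}\Big)^n.$$

For odd $m$, it follows that $1-2x_m\ge\frac13\big(g/(g+2)\big)^m$. The two SINRs at step $n$ are $4x_{n+1}/(g+2)$ and $4x_n/(g+2)$. One of the indices $n$ and $n+1$ is odd, so

$$\frac{\gamma_{\min}(\mathbf p^{(n)})}{\gamma^\star}\le1-\frac13\Big(\frac g{g+2}\Big)^{n+1}.$$

The claim follows from $\ln(1+2/g)\le2/g$. ∎

Table I compares this bound with (8) and (9).

*Table I. Worst-case number of rounds to reach 90% of the optimal minimum weighted SINR.*

| $\kappa$ | Algorithm of [1], at least | Algorithm 1, exactly $n^\star$ | Algorithm 2 (MMSE), at most |
|---|---|---|---|
| 20 dB | 59 | 24 | 38 |
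| 30 dB | 601 | 44 | 65 |
| 40 dB | 6,019 | 65 | 87 |
| 60 dB | 601,985 | 109 | 131 |

Formula (8) also describes the passage between two regimes. At fixed accuracy and large $\kappa$, each additional decibel costs a constant number of rounds. At fixed $\kappa$ and high accuracy, the error decays by the factor $1-1/\kappa$ per round. The regimes meet at $\varepsilon=1/\kappa$, where $n^\star=\lceil\kappa\rceil-2$.

## VI. Conclusion

For fixed antenna weights, exact forward measurements and a known bound on the interference-to-noise ratio, we found the least number of rounds in which a deterministic scheme can guarantee a given fraction of the max-min SINR on networks of all sizes. A monotone distributed algorithm attains this number, so central coordination cannot improve the worst case. With MMSE receivers and fixed transmit weights, one pilot per round comes within a factor of two in the number of rounds. The lower bound does not cover randomized schemes, measurements in the reverse network, or restricted topologies such as a line of relays. The optimization of transmit weights also remains outside these results.
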